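\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\judge}{\mathsf{judge}}
\newcommand{\gate}{\mathsf{gate}}

\begin{document}

\title{Delayed Diagonalization and Advice Complexity Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deterministic time hierarchy survives when the faster machine receives
almost $n$ bits of advice. For nondeterministic and probabilistic machines,
the known hierarchies withstand much less. We raise the bound to linear advice
in one model, and find the limit of relativizing proofs in two others:
\begin{enumerate}
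\item For bounded-error \emph{promise} problems, unconditionally,
$prBPTIME(n^{d})\nsubseteq prBPTIME(n^{c})/\frac{n}{10}$ whenever $1\le c<d$;
\item For each $c>1$ there is an oracle relative to which
$NE\subseteq NTIME(n^{c})/O(n^{1/c})$, so the advice exponent in the hierarchy
of \citet{FS16} is optimal for relativizing proofs;
\item There is an oracle relative to which
$BPEXP\subseteq BPP/n^{\varepsilon}$ for every $\varepsilon>0$ (bounded error
being required for the correct advice only), so no relativizing proof raises
the $n^{o(1)}$ bound of \citet{BFS09} to a power of $n$.
\end{enumerate}
\end{abstract}

\section{Introduction}

An advice word can be seen as a program which prints, on demand, any bit of
the characteristic word of a language. \citet{Hugel10} turned this view into a
correspondence between advice classes and Kolmogorov-Loveland sets, and
deduced a hierarchy against advice (his theorem 5): one runs all the short
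programs and chooses a word that none of them prints. \citet{VW23} study this
search under the name Missing-String. When the advice is shorter than the
input, there is no need to search, since each input can carry one candidate
advice word and contradict it. So the deterministic time hierarchy withstands
almost $n$ bits of advice at no extra cost.

Both arguments must run a program and negate its answer. A nondeterministic
machine cannot negate, and a probabilistic program need not have an answer.
The classical remedy is \emph{delayed diagonalization} \citep{Zak83}: the
negation is computed on a long input, then copied down to a short one through
a chain of input lengths. But every length of the chain has its own advice
word, and these words soon become too long for the short input.

The best results obtained so far stop well below linear advice. \citet{FS16}
proved that $NTIME(n^{d})\nsubseteq NTIME(n^{c})/n^{1/d}$ for $1\le c<d$. For
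probabilistic promise problems, a hierarchy follows from delayed
diagonalization, or from the hierarchies with constant or logarithmic advice
of \citet{Barak02} and \citet{vMP07}; see \citet{He25}. The method of Fortnow
\& Santhanam can be adapted to promise problems, but it still stops at
$n^{1/c}$ bits. At the exponential level, \citet{BFS09} proved that
$NEXP\nsubseteq NP/n^{c}$ for every $c$, but only that
$BPEXP\nsubseteq BPP/n^{o(1)}$.

The known obstacles, on the other hand, begin at linear advice. There are
oracles giving linear-size circuits to $NE$ \citep{Wilson85} and to $BPE$
\citep{AW09,CHR25}. Other oracles defeat the nondeterministic hierarchy
without any advice, but only on infinitely many lengths \citep{ABHH93,BFS09}.
To our knowledge, the range between these lower bounds and linear advice was
open in all three models. We obtain the following results.
\begin{enumerate}
\item The time hierarchy for bounded-error promise problems holds against
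$n/10$ bits of advice, for all exponents $1\le c<d$
(theorem~\ref{thm:promise}). No assumption and no oracle are involved.
\item For $1\le k<c$, relativizing proofs separate $NTIME(2^{O(n^{k})})$ from
$NTIME(n^{c})$ with $o(n^{k/c})$ bits of advice, and not with $O(n^{k/c})$
bits (proposition~\ref{prop:nondet} and theorem~\ref{thm:nondet}). The
obstacle also applies to affine relativization, the form of algebrization due
to \citet{AB18}.
\item Relative to a single oracle, $BPEXP\subseteq BPP/n^{\varepsilon}$ for
all $\varepsilon>0$, where bounded error is required for the correct advice
only (theorem~\ref{thm:bpexp}). In that world, having the time to try every
advice word is not enough to diagonalize.
\end{enumerate}

For the first result we do not carry the advice of longer inputs down the
chain. We eliminate it at each step, by making the candidate advice words play
a game against one another. Competing provers come from refereed games
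\citep{FK97}, and \citet{Hirahara15} used them to remove logarithmic advice.
Placing the advice in the input, and unfolding a large computation within one
input length, are ideas of \citet{FS16}. The difficulty here is that a
position of the game is far too long to be shown to the players. We give it a
short name instead, made of the two advice words whose play leads to it. A
player may then try to cheat by answering so noisily that the name cannot be
decoded, but a probabilistic referee can detect this.

\section{Connection between Advice Words and Games}

\subsection{Framework}

\paragraph{Advice Complexity Classes.}

We use multitape Turing machines over $\Sigma=\{0,1\}$. The exponents $c,d,k$
are rational. A promise problem is a pair of disjoint sets, of positive and of
negative instances. It belongs to $prBPTIME(t(n))/a(n)$ iff there are a
probabilistic machine $M$, always halting in time $O(t(n))$, and words $w_{n}$
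of length at most $a(n)$, such that $M(w_{|x|},x)$ is correct with probability
at least $2/3$ on every positive or negative instance $x$. The languages in
this class form $BPTIME(t(n))/a(n)$, and $NTIME(t(n))/a(n)$ is defined
likewise. As is usual for probabilistic hierarchies \citep{Barak02,LOS21},
nothing is asked of the acceptance probability under a wrong advice word. We
write $M(w,x)\downarrow b$ when $M(w,x)$ outputs $b$ with probability at least
$2/3$.

\paragraph{A Universal Promise Problem.}

The \emph{tag} of a word $e$ is $1^{|e|}0e$. On an input $z$ beginning with
the tag of $e$, the machine $U_{d}$ simulates on $z$ the probabilistic machine
with code $e$. It rejects if it has not finished after $|z|^{d}$ steps of its
own. Let $\Pi_{d}$ be the promise problem whose answer on $z$ is $b$ whenever
$U_{d}(z)\downarrow b$. Then $\Pi_{d}\in prBPTIME(n^{d})$. For a fixed $e$,
simulating $T\ge|z|$ steps costs $O(T\log T)$ \citep{HS66}.

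\paragraph{Games.}

A payoff function $W:\Sigma^{S}\to\Sigma$ defines a game whose positions are
the words $y$ of length at most $S$. At position $y$, player $|y|\bmod2$
appends a letter. At a \emph{leaf} $y\in\Sigma^{S}$, player $W(y)$ wins. We
denote by $\val(y)$ the player who has a winning strategy from $y$, and by
$\lambda$ the empty word.

By \citet{CKS81}, each predicate $\beta$ in $PSPACE$ can be written as
$\beta(x)=\val(\lambda)$, for a game of polynomial length whose payoff
$W(x,y)$ is computable in polynomial time. The usual tableau gives NAND
circuits of polynomial size for $W$. Their gates have numbers of logarithmic
length, from which their types and predecessors can be computed in
polylogarithmic time.

\paragraph{Linear Extensions of an Oracle.}

A \emph{linear extension} is a map $A\mapsto\widetilde{A}$ between oracles
such that each bit $\widetilde{A}(z)$ is the parity of $|A\cap F_{z}|$, for a
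finite set $F_{z}$ depending only on $z$. The identity is an example. Another
one is the affine extension of \citet{AB18}, which gives the bits of the
multilinear extensions of $A$ over the finite fields of characteristic $2$.

\subsection{Elimination Lemma}

A fast machine for $\Pi_{d}$ can be made to evaluate any $PSPACE$ statement
about its own advice and input.

\begin{lem}\label{lem:elim}
Let $1\le c<d$. Suppose that $M$ solves $\Pi_{d}$ in time $O(n^{c})$ with
advice words $w_{n}$ of length exactly $\lfloor n/10\rfloor+1$. Let
$\beta(u,z)$ be a predicate in $PSPACE$. Then for every large enough $m$ there
is a word $z\in\Sigma^{m}$ such that
\[
M(w_{m},z)\downarrow\beta(w_{m},z)\enskip.
\]
\end{lem}

\begin{proof}
Put $n_{i}=2^{i}m$ and $a_{i}=\lfloor n_{i}/10\rfloor+1$. For $|u|=a_{0}$ and
$|z|=m$, take a game for $\beta(u,z)$ of length $S=m^{s}$, where $s$ is a
constant, with payoff circuit $C_{m}(u,z,y)$. We are going to build a machine
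$D$ which $M$ is forced to imitate. The definitions depend on a word $e$,
which $D$ reads from its input and which will eventually be a code of $D$.

\medskip\noindent\emph{Names and instructions.}
A \emph{name} of level $0$ is a word $u\in\Sigma^{a_{0}}$, and its depth is
$\ell(u)=0$. A name of level $i+1$ is a tuple $(\sigma,v_{0},v_{1},h)$, where
$\sigma$ is a name of level $i$, $v_{0},v_{1}\in\Sigma^{a_{i+1}}$ and
$0\le h<S-\ell(\sigma)$. Its depth is $\ell(\sigma)+h+1$.

An \emph{instruction} of level $i$ consists of a type ($\pick$, $\judge$ or
$\gate$), a word $w\in\Sigma^{a_{i}}$, a name $\sigma$ of level $i$, two words
$v_{0},v_{1}$ of length at most $a_{i+1}$, and possibly an integer of
$O(\log m)$ bits. We encode it by the tag of $e$, followed by $m$, $i$ and the
flat list of its $O(i+1)$ fields, each preceded by its length in
self-delimiting binary. Since $i\le\log n_{i}$, for fixed $e$ this takes at
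most
\[
a_{i}+\Bigl(a_{0}+2\sum_{j=1}^{i}a_{j}\Bigr)+2a_{i+1}+O(\log^{2}n_{i})
\le\frac{1+4+4}{10}\,n_{i}+O(\log^{2}n_{i})
\]
bits. For large $m$ we can therefore pad every instruction of level $i$ to
length exactly $n_{i}$. Square brackets denote the resulting word. The
\emph{question} about $\sigma$ addressed to $w$ is
$Q(w,\sigma)=[\pick,w,\sigma,\lambda,\lambda]$.

\medskip\noindent\emph{Positions denoted by names.}
A name built on $u$ denotes a position $y(\sigma)$, of length $\ell(\sigma)$,
in the game for $\beta(u,Q(u,u))$. We set $y(u)=\lambda$.

Let $\sigma$ have level $i$ and let $v_{0},v_{1}\in\Sigma^{a_{i+1}}$. We call
$(\sigma,v_{0},v_{1})$ a \emph{match}. Put $r=S-\ell(\sigma)$, and for
$0\le h<r$ put
\[
\sigma_{h}=(\sigma,v_{0},v_{1},h),\qquad
P_{h}=(\ell(\sigma)+h)\bmod2,
\]
\[
p(\sigma_{h})=\Pr\bigl[M\bigl(v_{P_{h}},Q(v_{P_{h}},\sigma_{h})\bigr)=1\bigr]\enskip.
\]
The \emph{move} $b(\sigma_{h})$ is $0$ if the more likely output of this run
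of $M$ (take $1$ in case of a tie) equals $P_{h}$, and it is $1$ otherwise. We
define
\[
y(\sigma_{h})=y(\sigma)\,b(\sigma_{0})\cdots b(\sigma_{h-1})\,0\enskip.
\]
In other words, the player to move is asked who wins after the letter $0$, and
plays $0$ iff he names himself. The \emph{leaf of the match} is
$y(\sigma)\,b(\sigma_{0})\cdots b(\sigma_{r-1})$.

Each letter of this leaf is either a literal $0$ or a move $b(\sigma')$ with
$\sigma'$ of level at most $i+1$. Which case occurs, and the name $\sigma'$,
can be read from the match and the index of the letter without running $M$.
A move $b(\sigma')$ is \emph{sharp} iff $|p(\sigma')-\frac12|\ge\frac1{12}$.
A name $\sigma$ is \emph{readable} iff all the moves occurring in $y(\sigma)$
are sharp.

\medskip\noindent\emph{The machine $D$.}
It has two subroutines, each made of a constant number of runs of $M$:
\begin{itemize}
\item To \emph{ask} an instruction $z'$ whose advice field is $w$, it takes a
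majority of runs of $M(w,z')$. If $M(w,z')\downarrow b$, the result is $b$
with probability at least $9/10$.
\item To \emph{estimate} $p(\sigma')$, it takes an empirical frequency, which
is within $1/50$ of $p(\sigma')$ with probability at least $9/10$.
\end{itemize}
On an instruction of level $i$, $D$ acts as follows. In the last two cases
$v_{0}$ and $v_{1}$ must have length $a_{i+1}$. Malformed inputs are rejected.
\begin{enumerate}
\item On $[\pick,w,\sigma,v_{0},v_{1}]$: if $|v_{1}|<a_{i+1}$, it asks the two
instructions obtained by appending a letter to $v_{1}$, and outputs the OR.
Otherwise, if $|v_{0}|<a_{i+1}$, it does the same with $v_{0}$ and outputs the
AND. Otherwise it asks $[\judge,w,\sigma,v_{0},v_{1},0]$ and outputs the
result.
\item On $[\judge,w,\sigma,v_{0},v_{1},h]$ with $h<r$: it estimates
$p(\sigma_{h})$. If the estimate is within $1/8$ of $1/2$, it
\emph{disqualifies} player $P_{h}$ and outputs $1-P_{h}$. Otherwise it asks
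the same instruction with $h+1$ and outputs the result. For $h=r$, it asks
$[\gate,w,\sigma,v_{0},v_{1},g]$, where $g$ is the output gate of $C_{m}$, and
outputs the result.
\item On $[\gate,w,\sigma,v_{0},v_{1},g]$: it evaluates gate $g$ of $C_{m}$ on
$u$, $Q(u,u)$ and the leaf of the match. If $g$ is a NAND gate, it asks the
instructions of the two predecessors and outputs the NAND. If $g$ is an input
holding a move $b(\sigma')$, it computes this move from an estimate of
$p(\sigma')$. The other inputs are known explicitly.
\end{enumerate}
On length $n$, $D$ makes $O(1)$ runs of $M$ on inputs of length at most $2n$,
and $n\log^{O(1)}n$ further steps. Now let $e$ be a code of $D$. For large
$m$, $U_{d}$ has enough time to simulate $D$ on all instructions. Say that an
instruction $z'$ \emph{yields} $b$ iff $D(z')\downarrow b$. Since $M$ solves
$\Pi_{d}$,
\begin{equation}\label{eq:copy}
z'\text{ yields }b\quad\Longrightarrow\quad M(w_{|z'|},z')\downarrow b\enskip.
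\end{equation}
So if $z'$ yields $b$ and its advice field is the true advice, then asking
$z'$ returns $b$ with probability at least $9/10$. Each instruction makes at
most two subroutine calls, so the error in each inference below is at most
$1/5<1/3$.

\medskip\noindent\emph{Correctness.}
We claim that for every readable name $\sigma$, of any level $i$, the question
$Q(w_{n_{i}},\sigma)$ yields $\val(y(\sigma))$. We argue by induction on
$r=S-\ell(\sigma)$. Write $w=w_{n_{i}}$, $w^{+}=w_{n_{i+1}}$ and
$P=\val(y(\sigma))$.

Consider first a match $(\sigma,v_{0},v_{1})$ in which $v_{P}=w^{+}$ and
$v_{1-P}$ is arbitrary. Let $h^{*}$ be the least $h<r$ such that
$b(\sigma_{h})$ is not sharp, or $h^{*}=r$ if there is none. For $h\le h^{*}$
and $h<r$, the name $\sigma_{h}$ is readable and deeper than $\sigma$. If
moreover $P_{h}=P$, the induction hypothesis and (\ref{eq:copy}) give
$M(w^{+},Q(w^{+},\sigma_{h}))\downarrow\val(y(\sigma_{h}))$. For such an $h$,
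therefore,
\begin{equation}\label{eq:honest}
\bigl|p(\sigma_{h})-\tfrac12\bigr|\ge\tfrac16,\qquad\text{and}\qquad
b(\sigma_{h})=0\iff\val(y(\sigma_{h}))=P\enskip.
\end{equation}
We show that $[\judge,w,\sigma,v_{0},v_{1},h]$ yields $P$, for $h$ going down
from $h^{*}$ to $0$.
\begin{itemize}
\item Suppose $h=h^{*}=r$, which covers the case $r=0$. By (\ref{eq:honest}),
player $P$ has always moved to a position of value $P$. His opponent cannot
leave such positions, so the leaf has payoff $P$. All the moves in the leaf
are sharp. By induction along the circuit, each $\gate$ instruction of the
match yields the value of its gate. Hence the $\judge$ instruction yields $P$.
\item Suppose $h=h^{*}<r$. By (\ref{eq:honest}), $P_{h}=1-P$. As
$\frac1{12}+\frac1{50}<\frac18$, this player is disqualified with probability
at least $9/10$, and the output is then $P$.
\item Suppose $h<h^{*}$. The instruction with $h+1$ yields $P$. If
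$P_{h}=1-P$, a disqualification gives $P$ as well. If $P_{h}=P$, a
disqualification has probability at most $1/10$, because
$\frac16-\frac1{50}>\frac18$.
\end{itemize}

We turn to the instructions $[\pick,w,\sigma,v_{0},v_{1}]$. They form a tree
with root $Q(w,\sigma)$: an OR over $v_{1}$ of an AND over $v_{0}$. We go up
this tree.
\begin{itemize}
\item If $P=1$, every match with $v_{1}=w^{+}$ is awarded to player $1$. So
all the nodes with $v_{1}=w^{+}$ yield $1$, and then so do the OR nodes where
$v_{1}$ is a prefix of $w^{+}$.
\item If $P=0$, every match with $v_{0}=w^{+}$ is awarded to player $0$. So
for each complete $v_{1}$, the nodes where $v_{0}$ is a prefix of $w^{+}$
yield $0$. Then all the OR nodes yield $0$.
\end{itemize}
The remaining nodes may behave arbitrarily, since one argument $1$ determines
an OR and one argument $0$ determines an AND. This proves the claim.

The name $u=w_{m}$ is readable. Hence $z=Q(w_{m},w_{m})$ yields
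$\val(\lambda)=\beta(w_{m},z)$, and (\ref{eq:copy}) concludes the proof.
\end{proof}

\section{Hierarchies and Collapses}

The Elimination Lemma settles the case of promise problems at once. Its proof
uses two features of that model: the referee can see that a player gives no
answer, and the machine $D$ may itself give no answer on most inputs.
Nondeterministic machines lack the first feature, and machines deciding a
language with bounded error lack the second. For each of these two models we
give the separation that remains possible, and then an oracle matching it.

\subsection{Promise Problems}

\begin{thm}\label{thm:promise}
If $1\le c<d$, then
\[
prBPTIME(n^{d})\nsubseteq prBPTIME(n^{c})/\tfrac{n}{10}\enskip.
\]
\end{thm}

\begin{proof}
Suppose that $M$ solves $\Pi_{d}$ in time $O(n^{c})$ with at most $n/10$ bits
of advice. By appending $10\cdots0$, we may assume that the advice has length
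exactly $\lfloor n/10\rfloor+1$. Let $\beta(u,z)=1$ iff
$\Pr[M(u,z)=1]<1/2$. This predicate is in $PSPACE$, so lemma~\ref{lem:elim}
provides $m$ and $z$ with $M(w_{m},z)\downarrow\beta(w_{m},z)$. Both possible
values of $\beta(w_{m},z)$ contradict the definition of $\beta$.
\end{proof}

\subsection{Nondeterministic Time}

\subsubsection{Separation below the Threshold.}

The next proposition is a delayed diagonalization with a single link. Both
advice words are placed in the input, as in \citet{FS16}.

\begin{prop}\label{prop:nondet}
Let $1\le k<c$ and $a(n)=o(n^{k/c})$. For every oracle $A$,
\[
NTIME^{A}(2^{n^{k}})\nsubseteq NTIME^{A}(n^{c})/a(n)\enskip.
\]
\end{prop}

\begin{proof}
Given a tuple $(e,m,N,u,v)$ with $m<N$ written in binary, let $z_{n}$ be its
encoding padded to length $n$. Let $L$ be the language of the following
machine, stopped after $2^{n^{k}}$ steps. On $z_{m}$, it simulates the
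nondeterministic machine $e$ on $z_{N}$ with advice $v$. On $z_{N}$, it goes
through all the paths of $e$ on $z_{m}$ with advice $u$, and accepts iff none
of them accepts.

Suppose that $e$ decides $L$ in time $O(n^{c})$ with advice $(w_{n})$ of
length at most $a(n)$. Take $N=C\lceil m^{c/k}\rceil$, where the constant $C$
is so large that the search, of cost $2^{O(m^{c})}$, fits in time $2^{N^{k}}$.
The words $u=w_{m}$ and $v=w_{N}$ have length $o(m)$. So for large $m$ the
tuple fits in $m$ bits and the clock is not reached. Then
$z_{m}\in L\iff z_{N}\in L\iff z_{m}\notin L$, which is absurd.
\end{proof}

\subsubsection{Collapse at the Threshold.}

As in \citet{Wilson85}, we write the answers of a complete language into a
part of the oracle designated by the advice. There are now too few such parts
to find one that no computation inspects. We use a finite injury argument
instead: a length whose answers may have been spoiled starts again elsewhere,
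and its advice is the number of times this has happened.

\begin{thm}\label{thm:nondet}
Let $1\le k<c$, and fix a linear extension. There is an oracle $A$ such that
\[
NTIME^{\widetilde{A}}(2^{O(n^{k})})\subseteq NTIME^{A}(n^{c})/O(n^{k/c})\enskip.
\]
In particular, for each $c>1$ there is an oracle relative to which
$NP\subseteq NE\subseteq NTIME(n^{c})/O(n^{1/c})$.
\end{thm}

\begin{proof}
Let $K$ be a universal nondeterministic oracle machine stopped after
$q(n)=2^{\lceil n^{k}\rceil}$ steps. Relative to any oracle, each language in
$NTIME(2^{O(n^{k})})$ reduces to that of $K$ by a linear-time padding, which
sends all words of length $n$ to one length $O(n)$. So it is enough to treat
$K$, and we may ignore finitely many lengths.

Let $h(m)$ be the largest $h$ such that $2^{h+1}q(h)\le2^{\lceil m^{c}\rceil}$.
Then $h(m)=\Theta(m^{c/k})$. Choose $n_{0}\ge1$ such that $h(m)\ge2m$ for
$m\ge n_{0}$, and consider only lengths from $n_{0}$ on. For an integer $w$
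written in binary and a word $x$, the \emph{cell} $(w,x)$ is the set of the
words $\langle w,x,y\rangle$ with $|y|=\lceil|x|^{c}\rceil$.

We maintain a finite set $A$ and, for each $n$, a counter $w_{n}$ and a set
$R_{n}\subseteq\Sigma^{n}$. At first the sets are empty and the counters are
$0$. Two invariants hold:
\begin{enumerate}
\item each $x\in R_{n}$ has a recorded accepting path of $K$, valid for the
current $\widetilde{A}$;
\item for $|x|=n$ and $w\ge w_{n}$, the cell $(w,x)$ meets $A$ iff $w=w_{n}$
and $x\in R_{n}$.
\end{enumerate}
As long as possible, we perform the following \emph{step}. Take a shortest
word $x$, of length $m$ say, which $K^{\widetilde{A}}$ currently accepts and
which is not in $R_{m}$. Put it in $R_{m}$ and record an accepting path.

The paths recorded for lengths at most $h(m)$, the new one included, make
fewer than $2^{h(m)+1}q(h(m))\le2^{\lceil m^{c}\rceil}$ queries. The cell
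$(w_{m},x)$ has $2^{\lceil m^{c}\rceil}$ elements and is disjoint from $A$.
Adding a subset $Y$ of this cell to $A$ preserves the answer to a query $z$
iff $|Y\cap F_{z}|$ is even. These conditions form a homogeneous linear system
over $\mathbb{F}_{2}$ with more unknowns than equations. We add a nonempty
solution $Y$ to $A$. Finally we \emph{reset} every length $n>h(m)$: we
increment $w_{n}$ and empty $R_{n}$. Both invariants are preserved.

A step at length $m$ resets $n$ only if $m<n/2$ and $m\le\gamma n^{k/c}$, for
a constant $\gamma$. For real $n\ge0$, let $s(n)$ be the total number of steps
at lengths at most $n$. Each length $j\le n$ is reset at most $s(n/2)$ times,
and has at most $2^{j}$ steps for each value of its counter. So
\[
1+s(n)\le2^{n+1}\bigl(1+s(n/2)\bigr)\enskip.
\]
Since $s(n)=0$ for $n<1$, induction gives $1+s(n)\le2^{4n}$. Hence $w_{n}$
reaches a final value, which is at most $s(\gamma n^{k/c})$ and so has
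$O(n^{k/c})$ bits. The set $R_{n}$ and its paths stabilize too.

Let $A$ now be the union of all the successive sets. A computation path
depends on finitely many bits of $A$, so it is valid in the limit iff it is
valid from some step on. Thus $K^{\widetilde{A}}$ accepts every word of the
final $R_{n}$. Conversely, if it accepted a word of length $n$ outside the
final $R_{n}$, steps at lengths at most $n$ would never cease. By the second
invariant, $K^{\widetilde{A}}$ accepts $x\in\Sigma^{n}$ iff the cell
$(w_{n},x)$ meets $A$. With advice $w_{n}$, a nondeterministic machine checks
this in time $O(n^{c})$.
\end{proof}

\subsection{Bounded-Error Languages}

\subsubsection{Separation against Subpolynomial Advice.}

Without an oracle, the following result is due to \citet{BFS09}. We include a
proof in order to check that it relativizes.

\begin{prop}\label{prop:subpoly}
Let $a(n)=n^{o(1)}$ be non-decreasing and computable in time polynomial in
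$n$. For every oracle $A$, $BPEXP^{A}\nsubseteq BPP^{A}/a(n)$.
\end{prop}

\begin{proof}
Assume the inclusion. Let $G$ be the set of pairs $(C,y)$ where $C$ is a
circuit with $A$-gates and $\val(y)=1$ in the game with payoff $C$. We allow
padding, so that all the positions of a game can be given the same length $N$.
Since $G\in EXP^{A}$, we have $G\in BPP^{A}/a(N)$. Every candidate advice word
then defines a randomized strategy, and after amplification the correct one
plays optimally except with probability $2^{-N}$. Play one match for each pair
of candidates, and accept iff some candidate wins all its matches as player
$1$. This decides $G$ without advice in time $2^{O(a(N))}N^{O(1)}$.

Let $N(n)$ be the largest $N\le2^{\sqrt{n}}$ with $a(N)\le n$. It grows faster
than any polynomial. Put $s=\lfloor N(n)^{\delta}\rfloor$ for a small constant
$\delta>0$. Following \citet{Kannan82}, consider the first circuit on $n$
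inputs, with a description of $s^{3}$ bits, which is equivalent to no circuit
with $A$-gates described by $s$ bits. It exists for large $n$, by counting.
That it accepts $x$ is expressed by a constant number of quantifier blocks
over a circuit of size $s^{O(1)}$, hence by an instance of $G$ of length
$N(n)$. This defines a language in $BPEXP^{A}$ which is outside
$P^{A}/\mathrm{poly}$, and therefore outside $BPP^{A}/a(n)$, a contradiction.
\end{proof}

\subsubsection{Collapse with $n^{\varepsilon}$ Bits of Advice.}

We treat the machines one at a time, and either destroy the bounded error of a
machine or encode its answers in the oracle. This plan goes back to
\citet{FSip89}, whose proof was retracted; \citet{RV01} obtained a collapse
for truth-table access. In our setting the danger is that a machine reads, at
exponentially large lengths, the encodings made for earlier machines. The role
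of the advice is to hide those encodings from it. We first set up some
vocabulary.

A \emph{system} consists of a finite partial oracle $\rho$, a finite set $I$
of positive integers and, for each $j\in I$, integers $d_{j},N_{j}\ge1$ and a
family of deterministic decision trees $\tau_{j,x}$, for $|x|\ge N_{j}$. The
tree $\tau_{j,x}$ queries oracle bits and has depth at most $2^{|x|^{d_{j}}}$.
\begin{description}
\item[tasks:] A \emph{task} is a pair $(j,N)$ with $j\in I$ and $N\ge N_{j}$.
Its \emph{weight} is $\omega=N^{d_{j}}$.
\item[slots:] This task has one \emph{slot} for each word $w$ of length
$\lfloor N^{1/j}\rfloor$. The slot is the union, over $x\in\Sigma^{N}$, of the
\emph{cells} $\{\langle j,w,x,y\rangle:|y|=3\omega\}$. All slots are pairwise
disjoint.
\item[solutions:] An oracle $X$ \emph{meets} the task iff there is a slot in
which, for every $x$, $X$ takes the value $\tau_{j,x}(X)$ on at least $2/3$ of
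the cell of $x$. We write $V$ for the set of oracles which extend $\rho$ and
meet all tasks, and $V[B]$ for the set of those which extend $\rho$ and meet
all tasks of weight at most $B$.
\end{description}
There are at most $|I|\omega$ tasks of weight at most $\omega$, and each of
them has at most $2^{\omega}$ slots and $2^{\omega}$ trees. Meeting a task
depends on finitely many bits, so $V$ is closed in the Cantor space.

\begin{prop}\label{prop:repair}
There is a bound $B_{0}$, depending only on $|\rho|$ and $|I|$, with the
following property. Let $B\ge B_{0}$ and $X\in V[B]$, and choose any slot for
each task of weight greater than $B$. Then some $X'\in V$ differs from $X$
only inside the chosen slots.
\end{prop}

\begin{proof}
Take $B_{0}$ such that $|\rho|+|I|\omega4^{\omega}\le8^{\omega}/3$ for all
$\omega\ge B_{0}$. Starting from $X$, handle the tasks of weight greater than
$B$ in order of non-decreasing weight. When the turn of a task $(j,N)$ of
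weight $\omega$ comes, run on the current oracle the trees of this task, of
the tasks already handled, and of the tasks of weight at most $B$. Protect all
the positions they query, and the domain of $\rho$. This protects at most
$8^{\omega}/3$ positions, whereas a cell has $8^{\omega}$ elements.

In the chosen slot, write the output of $\tau_{j,x}$ at every unprotected
position of the cell of $x$. None of the trees just run changes its path. So
the task is now met, and the previous ones remain met. Each position is
rewritten at most once, and the limit oracle $X'$ is in $V$.
\end{proof}

The slots can be chosen where a given computation is unlikely to look. This
lets us apply a theorem of \citet{Nisan91}: a total Boolean function computed
with bounded error by $R$ randomized queries has a deterministic decision tree
of depth $O(R^{3})$.

\begin{prop}\label{prop:trees}
Fix a system. Let $M$ be a probabilistic oracle machine running in time
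$2^{n^{O(1)}}$, which has bounded error on every input relative to every
oracle in $V$. Then there is an integer $d'\ge1$ such that, for every long
enough $x$, some decision tree of depth at most $2^{|x|^{d'}}$ gives the
answer of $M^{X}$ on $x$ for all $X\in V$.
\end{prop}

\begin{proof}
Let $n=|x|$, let $q=2^{n^{O(1)}}$ bound the running time, and let $p(X)$ be
the probability that $M^{X}$ accepts $x$. A task $(j,N)$ of weight greater
than $B$ has $N^{1/j}>B^{1/(jd_{j})}$. Since $I$ is finite, we can choose
$B=n^{O(1)}$, with $B\ge B_{0}$, such that every task of weight greater than
$B$ has at least $100q$ slots.

Let $X\in V[B]$, and choose a uniformly random slot for each of these tasks.
A given position lies in a chosen slot with probability at most $1/(100q)$.
So there is a choice for which $M^{X}(x)$ queries a chosen slot with
probability at most $1/100$. The oracle $X'\in V$ given by
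proposition~\ref{prop:repair} then satisfies $|p(X)-p(X')|\le1/100$. As
$M^{X'}$ has bounded error,
\[
p(X)\notin[0.35,\,0.65]\qquad\text{for every }X\in V[B]\enskip.
\]

Define $F(X)=1$ iff $X\in V[B]$ and $p(X)>1/2$. This is a total function of
finitely many oracle bits. Membership in $V[B]$ is decided by $2^{O(B)}$
deterministic queries: read the domain of $\rho$, and read all the slots and
run all the trees of the tasks of weight at most $B$. Inside $V[B]$, a
constant number of runs of $M$ give $F$ with bounded error. By Nisan's
theorem, $F$ has a decision tree of depth $2^{n^{O(1)}}$. Since
$V\subseteq V[B]$, this tree is as required.
\end{proof}

The two propositions allow us to add one machine to a system, and it remains
to iterate.

\begin{thm}\label{thm:bpexp}
There is an oracle $A$ such that, for every $\varepsilon>0$,
\[
BPEXP^{A}\subseteq BPP^{A}/n^{\varepsilon}\enskip.
\]
\end{thm}

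\begin{proof}
List the probabilistic oracle machines so that each occurs infinitely often,
and let $M_{i}$ be the $i$-th one, stopped after $2^{n^{i}+i}$ steps. Starting
from the empty system, we build systems whose sets of solutions
$V_{0}\supseteq V_{1}\supseteq\cdots$ are nonempty. Stage $i$ has two cases.
\begin{enumerate}
\item For some $X\in V_{i-1}$ and some $x$, $M_{i}^{X}$ accepts $x$ with a
probability strictly between $1/3$ and $2/3$. We add to $\rho$ the finitely
many bits of $X$ on which this probability depends. Then $X\in V_{i}$, and
$M_{i}$ has bounded error relative to no oracle in $V_{i}$.
\item Otherwise proposition~\ref{prop:trees} gives an exponent $d_{i}$ and
trees $\tau_{i,x}$ for all long enough $x$. We add $i$ to $I$. We take $N_{i}$
so large that the trees exist for $|x|\ge N_{i}$, and that $N_{i}$ exceeds the
bound $B_{0}$ of the new system; this bound does not depend on $N_{i}$. All
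the new tasks have weight greater than $B_{0}$. Hence
$V_{i-1}\subseteq V_{i}[B_{0}]$, and $V_{i}$ is nonempty by
proposition~\ref{prop:repair}.
\end{enumerate}
By compactness, some oracle $A$ belongs to every $V_{i}$.

Let $L\in BPEXP^{A}$ and $\varepsilon>0$. For some $i\ge1/\varepsilon$, the
machine $M_{i}^{A}$ decides $L$ with bounded error, so stage $i$ fell in the
second case. As $A\in V_{i-1}$, the value $\tau_{i,x}(A)$ tells whether
$x\in L$. As $A\in V_{i}$, for each $n\ge N_{i}$ it meets the task $(i,n)$ in
some slot $w_{n}$, where $|w_{n}|\le n^{\varepsilon}$. Given this advice, draw
a random word $y$ of length $3n^{d_{i}}$ and accept iff
$\langle i,w_{n},x,y\rangle\in A$. This takes polynomial time and is correct
with probability at least $2/3$. Shorter inputs are handled by a finite table.
\end{proof}

\section{Conclusion}

Deterministic diagonalization is indifferent to advice as long as the advice
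fits in the input. The same holds for probabilistic promise problems, up to a
constant factor that we have not tried to optimize. Going much further would
have consequences for circuits: for $c\ge3$, a hierarchy against
$\omega(n\log n)$ bits would give a problem in $prBPP$ without linear-size
circuits.

In the other two models, the known bounds $n^{1/c-\varepsilon}$ and $n^{o(1)}$
cannot be substantially improved by relativizing arguments. For nondeterminism
we proved this even when the stronger machine sees the affine extension of the
oracle. We make no such claim for theorem~\ref{thm:bpexp}, since a parity
query can inspect many slots at once. Whether algebrizing methods can separate
$BPEXP$ from $BPP/n^{\varepsilon}$ is left open.

\end{document}
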